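\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{nclaim}{Claim}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DTSP}{\textsc{Disjoint-TSP}$_2$}
\newcommand{\DPATH}{\textsc{Disjoint-Path TSP}$_2$}

\begin{document}
\title{Attaining the Price of Diversity for Two Disjoint Tours in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attaining the Price of Diversity in Polynomial Time}
\institute{}
\maketitle

\begin{abstract}
De Berg, L\'opez Mart\'inez and Spieksma showed that every metric TSP instance
with at least five points has two edge-disjoint tours, each at most twice as
long as an optimal tour, and that the factor~2 is tight. Their construction
starts from an optimal tour. In polynomial time they obtained the factor~3, and
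they asked whether a factor between 2 and~3 is possible. We give a deterministic
polynomial-time algorithm that achieves the factor~2 itself. For two
edge-disjoint Hamiltonian $(s,t)$-paths in a metric with at least six points, we
likewise achieve the tight factor~3. The exponent of the running time is a very
large constant. A variant for tours needs only $O(n^2)$ matching computations
and loses an additive term of 15 times the longest edge of an optimal tour.

\keywords{Price of Diversity \and Edge-Disjoint Tours \and TSP \and Path TSP
\and Approximation Algorithms}
\end{abstract}

\section{Introduction}

A planner who wants a backup route, sharing no connection with the main one,
must accept that the two routes cannot both be optimal in general. De Berg,
L\'opez Mart\'inez and Spieksma~\cite{BLS} measure this loss by the \emph{Price
of Diversity} (PoD), which compares the longer route of the best pair with a
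single optimal route in the worst case. In metric spaces, they showed that the
price is 2 for tours and 3 for paths with given endpoints.

The planner faces a second loss as well, because even one optimal route is
NP-hard to find. The constructions in~\cite{BLS} rearrange a given route, so the
two losses multiply: a $\beta$-approximate route leads to the guarantees
$2\beta$ and $3\beta$. With $\beta=3/2$~\cite{Chr,Ser,Zen} these are 3 and
$9/2$. Better approximations, such as~\cite{KKO}, lower these numbers, but
$\beta$ is bounded away from~1 unless $\mathrm{P}=\mathrm{NP}$~\cite{PY}. The
authors of~\cite{BLS} ask whether some factor strictly between 2 and 3 can be
achieved for tours in polynomial time. We show that the second loss can be
avoided altogether.

\subsubsection{Our problems and results.}
The input is a \emph{metric graph}, that is, a complete graph $G=(V,E)$ on $n$
vertices whose nonnegative costs $c$ satisfy the triangle inequality. In \DTSP{}
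we seek two edge-disjoint tours, and $\OPT$ is the cost of a cheapest single
tour. In \DPATH{} we are also given distinct vertices $s$ and $t$. We then seek
two edge-disjoint Hamiltonian $(s,t)$-paths, and $\OPT$ is the cost of a
cheapest single such path. In both problems, a pair costs as much as its more
expensive member.

\begin{theorem}\label{thm:tours}
There is a deterministic polynomial-time algorithm that, given a metric graph
with $n\ge5$, finds two edge-disjoint tours, each of cost at most $2\cdot\OPT$.
\end{theorem}

\begin{theorem}\label{thm:paths}
There is a deterministic polynomial-time algorithm that, given a metric graph
with $n\ge6$ and vertices $s\ne t$, finds two edge-disjoint Hamiltonian
$(s,t)$-paths, each of cost at most $3\cdot\OPT$.
\end{theorem}

By the lower bounds in~\cite{BLS}, neither factor can be improved, even with
unlimited running time. Since every pair costs at least $\OPT$, the algorithms
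are also a 2-approximation for \DTSP{} and a 3-approximation for \DPATH.

Both algorithms enumerate a large constant number of edges, so they are not
practical. The enumeration serves to remove an additive error. Without it we
obtain the following.

\begin{theorem}\label{thm:additive}
Given a metric graph with $n\ge5$, one can find two edge-disjoint tours, each of
cost at most $2\cdot\OPT+15\lambda$, where $\lambda$ is the largest edge cost in
an optimal tour. The running time is dominated by $O(n^2)$ minimum-cost perfect
matching computations on graphs with $O(n^2)$ vertices.
\end{theorem}

The idea is as follows. Both tours use the same spanning tree and the same
parity-correcting matching, which together cost at most $\frac32\OPT$. To pull
the tours apart we buy a cycle cover of cost at most $\OPT$ and give half of it
to each tour. The main step, in Section~\ref{sec:separate}, shows that the two
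resulting multigraphs can be shortcut, at no extra cost, to tours with at most
four common edges. Section~\ref{sec:additive} constructs the multigraphs and
proves Theorem~\ref{thm:additive}. Section~\ref{sec:exact} removes the additive
error and proves Theorems~\ref{thm:tours} and~\ref{thm:paths}.

\subsubsection{Related Work.}
The closest work is~\cite{BLS}. Besides its framework, we use its existence
theorem for instances of bounded size, and its idea of visiting alternate
vertices of a path on two passes. The tree and the matching are those of
Christofides~\cite{Chr} and Serdyukov~\cite{Ser}, and guessing the most
expensive edges of an optimal solution is a standard device.

Minimizing the \emph{total} cost of edge-disjoint tours is the peripatetic
salesman problem of Krarup~\cite{Kra}. For two tours in a metric, Ageev and
Pyatkin~\cite{AP} gave a 2-approximation, improving the ratio $9/4+\varepsilon$
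of Baburin, Gimadi and Korkishko. These ratios compare with the best \emph{pair},
whose total cost can exceed $3\cdot\OPT$. Theorem~\ref{thm:tours} implies the
ratio~2 for that problem too, but it bounds each tour separately and compares
with a single optimal tour. Other notions of diversity are surveyed
in~\cite{EB}; see~\cite{LWCY} for recent work on tours that may overlap.

Our cycle cover has to avoid certain triangles. Cornu\'ejols and
Pulleyblank~\cite{CP} showed how to avoid all triangles when edges may be used
twice, and Kobayashi~\cite{Kob} treated simple 2-factors with edge-disjoint
forbidden triangles. A recent preprint~\cite{TF} gives a polynomial-time
algorithm for minimum-cost triangle-free simple 2-factors. It could replace the
two lemmas proved in our appendix. We do not rely on it, because a weaker kind
of cover suffices and can be found by ordinary matching.

\section{Preliminaries}\label{sec:prelim}

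\subsubsection{The PoD Framework.}
The \emph{loss ratio} of an algorithm is the supremum, over all instances, of the
cost of its output divided by $\OPT$. The PoD is the loss ratio of an algorithm
that always returns a best pair, so no algorithm has a smaller one.

\begin{fact}[\cite{BLS}]\label{fact:pod}
Every metric graph with $n\ge5$ has two edge-disjoint tours of cost at most
$2\cdot\OPT$ each. Every metric graph with $n\ge6$ has two edge-disjoint
Hamiltonian $(s,t)$-paths of cost at most $3\cdot\OPT$ each. Neither constant
can be lowered.
\end{fact}

\subsubsection{Notation.}
Sums of edge sets are taken with multiplicity, and a \emph{2-cycle} is a pair of
parallel edges. For a multigraph $W$, let $d_W(S)$ be the number of edges with
exactly one end in $S$, and let $\odd(W)$ be the set of vertices of odd degree.
An \emph{$O$-join} is an edge set $J$ with $\odd(J)=O$. We use two standard
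facts about a vertex set $O$ of even size. The edges of a Hamiltonian cycle can
be partitioned into two $O$-joins. In a metric graph, a cheapest perfect matching
on $O$ costs no more than any $O$-join.

A \emph{marked walk} is a walk through all vertices in which one occurrence of
each vertex is marked. Its \emph{shortcut} lists the marked vertices in order.
The shortcut of a closed marked walk is a tour, and in a metric graph it costs
no more than the walk. Edges of shortcuts are regarded as pairs of vertices. To
\emph{splice} a closed walk $Z$ into a walk at an occurrence of $y\in Z$ is to
replace that occurrence by a traversal of $Z$ from $y$ to $y$.

A few common edges can be removed by 2-opt moves~\cite{Cro}.

\begin{lemma}\label{lem:repair}
Let $R$ and $B$ be tours with a common edge $uv$, and let $e\ne uv$ be an edge of
$R$. Suppose that six vertices other than $u$ lie within distance $\delta$ of
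$u$. Then one 2-opt move on $R$ removes $uv$, keeps $e$, adds no edge of $B$, and
increases the cost by at most $2\delta$.
\end{lemma}
\begin{proof}
Orient $R$ so that $v$ follows $u$, and write $y^+$ for the successor of $y$.
Among the six vertices, choose $y$ such that $uy\notin B$, $vy^+\notin B$ and
$yy^+\ne e$. These conditions exclude at most five vertices, including $v$ and
the predecessor of $u$. Replacing $uv$ and $yy^+$ by $uy$ and $vy^+$ gives a
tour. Since $c(vy^+)\le c(uv)+c(uy)+c(yy^+)$, the cost grows by at most
$2c(uy)$. \qed
\end{proof}

\section{Separating Two Tours Along a Cycle Cover}\label{sec:separate}

In this section we prove the combinatorial lemma behind all three theorems.
Costs play no role in it. We call the two tours \emph{red} and \emph{blue}.

\begin{lemma}\label{lem:separate}
Let $\omega$ be a marked walk from $p$ to $q\ne p$ on a set of $n\ge5$ vertices.
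Let $Z_0,\dots,Z_k$ be vertex-disjoint closed walks that cover all vertices, each
of which is a 2-cycle or has at least three vertices. Suppose that
\begin{itemize}
\item $Z_0$ consists of a red walk and a blue walk between $p$ and $q$, and each
of $Z_1,\dots,Z_k$ is entirely red or entirely blue;
\item none of $Z_1,\dots,Z_k$ has as its vertex set two or three consecutive
vertices of the shortcut of $\omega$.
\end{itemize}
Let $W_r$ consist of the edges of $\omega$ and the red edges, and let $W_b$
consist of the edges of $\omega$ and the blue edges. Then we can find in
polynomial time marked Euler tours of $W_r$ and $W_b$ whose shortcuts have at
most four common edges.
\end{lemma}

The proof has two parts. Both colors start with a copy of $\omega$. In
Section~\ref{sec:backbones} each color gives up some of its vertices, which
leaves two paths with easily described common edges. In Section~\ref{sec:insert}
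each color picks up its missing vertices along its walks $Z_j$.

\subsection{The Backbones}\label{sec:backbones}

Name the vertices $1,\dots,n$ from left to right, in the order of the shortcut of
$\omega$. Temporarily extend $\omega$ by dummy end vertices $0$ and $n+1$.

A walk $Z_j$ with $j\ge1$ is a \emph{hop} if its vertex set has the form
$\{i-1,i+1\}$, and it is \emph{long} otherwise. By assumption, the leftmost and
rightmost vertices of a long walk differ by at least~3. Vertices on hops are
\emph{hop vertices}.

Two hops $\{i,i+2\}$ and $\{i+1,i+3\}$ form a \emph{double block}
$\{i,\dots,i+3\}$. Any other hop $\{i-1,i+1\}$ defines a \emph{single block}
$\{i-1,i,i+1\}$, whose \emph{middle} $i$ is not a hop vertex. The blocks are
pairwise disjoint. Vertices outside blocks, including the dummies, are
\emph{plain}.

We now choose a set $I$ of vertices to be moved, and a \emph{port} on every long
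walk. Start with $I=\emptyset$ and consider $i=n,n-1,\dots,1$, skipping hop
vertices.
\begin{enumerate}
\item Call $i$ \emph{active} if it is a middle, or if $i$ and $i+1$ are both
plain and $i+1\notin I$. Otherwise call it \emph{inactive}.
\item If $i$ is the leftmost vertex of a long walk $Z$, and $I$ contains a vertex
$x\ge i+3$ of $Z$, then make $i$ the port of $Z$.
\item If $i$ is active and was not made a port, then add it to $I$.
\end{enumerate}
Afterwards, every long walk without a port takes its rightmost vertex as its
port. That vertex is not in $I$, since otherwise Step~2 would have applied to the
leftmost vertex. Hence it is inactive. Thus no port lies in $I$, and every active
port was chosen in Step~2. Note also that inactive vertices are plain.

Give each vertex of $I$ the color of its walk. For a vertex of $Z_0$, take the
color of a half of $Z_0$ that contains it. Write $I_Z$ for the set of vertices of
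$I$ on $Z$.

Next we reorder each block, using the edges of its hops in the walks of their
colors. In the table below, the vertices of the block are called $1,2,3$ and
possibly $4$. A dash is the piece of $\omega$ between two consecutive marked
occurrences, an arrow is an edge of a hop, and occurrences in parentheses are
unmarked.
\begin{center}\small
\begin{tabular}{l|l|l}
Block & Color of the hop $\{1,3\}$ & Other color\\ \hline
single, $2\in I$ & $(1){\to}3{-}2{-}1{\to}(3)$ & $1{-}2{-}3$\\
single, $2\notin I$ & $(1){-}2{-}3{\to}1{\to}(3)$ & $1{-}2{-}3$\\
double, one color & $(1){-}2{\to}4{\to}(2){-}(3){\to}1{\to}3{-}(4)$
 & $1{-}2{-}3{-}4$\\
double, two colors & $(1){-}2{-}(3){\to}1{\to}3{-}4$
 & $1{-}(2){\to}4{\to}2{-}3{-}(4)$
\end{tabular}
\end{center}
Finally, unmark each vertex of $I$ in the walk of its own color. The marked
vertices of the two walks now form two paths from $0$ to $n+1$, which we call the
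\emph{backbones}. A vertex of $I$ lies only on the backbone of the opposite
color. All other vertices lie on both.

\begin{nclaim}\label{cl:backbone}
The backbones have the following properties.
\begin{enumerate}
\item[(i)] Apart from possibly $\{0,1\}$, their common edges are exactly the
edges $\{y,y+1\}$ with $y$ an active port.
\item[(ii)] Let $x\in I$. If $x$ is a middle, its neighbors are the two hop
vertices of its block. If $x$ is plain, its right neighbor is the plain vertex
$x+1$, and its left neighbor is either the plain vertex $x-1$ or a hop vertex of
the block containing $x-1$. Neither $x-1$ nor any neighbor of $x$ is in $I$.
\item[(iii)] Let $Z$ be a long walk with port $y$ and $I_Z=\{x\}$. Then $x$ is
not adjacent to $y$. If $y$ is active, then $x$ is not adjacent to $y+1$ either.
\end{enumerate}
\end{nclaim}
\begin{proof}
(i) Inside a block, the only common edge is $\{2,3\}$ in the second row of the
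table, where $2$ is an active port. Each block has different first vertices, and
different last vertices, on the two backbones. So any other common edge joins two
plain vertices outside $I$. They are consecutive, say $i$ and $i+1$, because every
vertex lies on some backbone. If $i\ge1$, then $i$ is active and not in $I$, so it
is a port. Conversely, $\{y,y+1\}$ is common for every plain active port $y$.

(ii) For a middle, see the first row of the table. If $x$ is plain, then $x+1$ is
plain and outside $I$ because $x$ is active. If $x-1$ is plain, it is inactive or
a dummy, so it is outside $I$. Otherwise $x-1$ is a hop vertex, and its block
ends with a hop vertex on both backbones.

(iii) If $y$ was chosen in Step~2, then $x\ge y+3$ and both assertions follow
from~(ii). Otherwise $y$ is the rightmost vertex of $Z$, and it is inactive and
plain. Let $i$ be the leftmost vertex of $Z$, so that $x\le i+2$ and $y\ge i+3$.
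Suppose that $x$ is adjacent to $y$. By~(ii), $x=i+2$ and $x$ is plain. If $i+1$
is plain, then $i+1\notin I$ and $i$ is plain. If $i+1$ is not plain, it ends a
block, and $i$ is the middle of that block. In both cases $i$ is active. Hence
$i\in I_Z$, which contradicts $I_Z=\{x\}$. \qed
\end{proof}

\subsection{The Insertions}\label{sec:insert}

We handle the long walks one at a time. Let $Z$ be the current one and $y$ its
port. Let $A$ be the current path of marked vertices in the color of $Z$, and let
$A'$ be the other path. Splice $Z$ into the walk of its color at the marked
occurrence of $y$, and mark one occurrence on $Z$ of each vertex of $I_Z$.

If $I_Z=\emptyset$, then $A$ does not change. Otherwise the newly marked vertices
form a sequence $x,\dots,x'$. We may traverse $Z$ in either direction, and we may
mark $y$ before or after the traversal. So for either neighbor $h$ of $y$ on $A$,
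we may replace the edge $yh$ by
\begin{equation}\label{eq:options}
y,x,\dots,x',h \qquad\text{or by}\qquad y,x',\dots,x,h .
\end{equation}

Every edge added to a path has an end in $I$ of that path's color. Together with
Claim~\ref{cl:backbone}(ii), this shows that $A'$ never contains an edge between
two vertices of $I$ that have the color of $A$. Thus only the first and the last
edge in~\eqref{eq:options} can be common edges. It also shows that the
non-adjacencies in Claim~\ref{cl:backbone}(iii) persist. We now choose the
insertions, in three stages, so that no common edge is created.

\paragraph{Stage 1: active ports.}
Take $h=y+1$. The edge $yh$ is still in both paths, and $I_Z\ne\emptyset$ by
Step~2. If $x=x'$, then Claim~\ref{cl:backbone}(iii) shows that no common edge
arises.

Suppose that $x\ne x'$. Let $y'$ and $h'$ be the other neighbors of $y$ and $h$ on
$A'$, where they exist. They are distinct. The first option in~\eqref{eq:options}
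fails only if $x=y'$ or $x'=h'$. The second fails only if $x'=y'$ or $x=h'$. If
both failed, we would have $x=x'$ or $y'=h'$. So one option works.

By Claim~\ref{cl:backbone}(i), no common edge other than $\{0,1\}$ survives this
stage.

\paragraph{Stage 2: inactive ports with $I_Z=\{x\}$.}
We handle these walks in increasing order of $\max(x,y)$. We know that
$xy\notin A'$, so we need a neighbor $h$ of $y$ on $A$ with $xh\notin A'$. Recall
that $y$ is plain. So far, a backbone edge has been replaced only if it is
$\{z,z+1\}$ for an active port $z$, or if it is incident to an inactive port
smaller than $\max(x,y)$.

First let $y<x$, so that $x\ge y+3$. If $x$ is plain, put $z=x+1$. If $x$ is a
middle, let $z$ be the hop vertex of its block that comes later on $A$. In both
cases $xz$ is a backbone edge that is still in $A'$. Moreover, $z$ is not adjacent
to $y$ on $A$: in the first case $x-1$ lies between them, and in the second case
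the other hop vertex does. As $x$ has only one further neighbor on $A'$, one of
the two neighbors of $y$ on $A$ can serve as $h$.

Now let $x<y$. Let $h>y$ be the right neighbor of $y$ on the backbone of the color
of $Z$. The edge $yh$ is still in $A$. On the other backbone, $x$ and $h$ are not
adjacent, since $y$ lies on it and $x<y<h$. So $xh\in A'$ is possible only if $h$
was inserted next to $x$. This did not happen in Stage~1, where both ends of each
replaced edge are outside $I$. It has not happened in Stage~2, because
$h>\max(x,y)$.

\paragraph{Stage 3: inactive ports with $|I_Z|\ge2$.}
The port $y$ is plain, and it is the leftmost or the rightmost vertex of $Z$. So
all of $I_Z$ lies on one side of $y$ on $A'$, and by symmetry we may assume that
$xy\notin A'$. Let $h_1,h_2$ be the neighbors of $y$ on $A$. If $x'h_i\notin A'$
for some $i$, insert $y,x,\dots,x',h_i$. Otherwise $h_1$ and $h_2$ are the two
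neighbors of $x'$ on $A'$, so $x'y\notin A'$. Since $A'$ has no cycle,
$xh_i\notin A'$ for some $i$, and we insert $y,x',\dots,x,h_i$.

\paragraph{Closing the tours.}
Delete the dummies. The two paths are now edge-disjoint. Close each walk by its
half of $Z_0$, traversed from $q$ to $p$, and mark on this half the vertices of
$I_{Z_0}$ of its color. We obtain marked Euler tours of $W_r$ and $W_b$.

Each shortcut consists of its path, of edges between vertices of $I$ of its own
color, and of at most two further edges. An edge of the first two kinds in one
color is not of these kinds in the other color. Hence at most four edges are
common, and Lemma~\ref{lem:separate} is proved. \qed

\section{Loss Ratio 2 up to an Additive Error}\label{sec:additive}

We now construct the input of Lemma~\ref{lem:separate}. With
Section~\ref{sec:exact} in mind, we allow some edges to be prescribed.

A \emph{linked instance} consists of a metric graph on a set $U$ of at least ten
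vertices, a number $\lambda\ge0$, and a matching $\LL$ of additional edges called
\emph{links}. Links have cost zero and are exempt from the triangle inequality.
All other edges are \emph{ordinary}. A \emph{witness} is a Hamiltonian cycle that
contains all links and whose ordinary edges cost at most $\lambda$ each. The
algorithm is not given a witness. For $X\subseteq\LL$, write
$\bar X=\LL\setminus X$.

\begin{lemma}\label{lem:walks}
Suppose that a linked instance has a witness of cost $L$. Then there are numbers
$a_r$, $a_b$ and $j(X)$, for $X\subseteq\LL$, such that
\[
a_r+a_b\le 3L,\qquad |a_r-a_b|\le6\lambda,\qquad
j(X)+j(\bar X)\le L\ \text{ for some }X .
\]
Moreover, for each $X\subseteq\LL$ we can compute in polynomial time closed marked
walks $\omega_r(X)$ and $\omega_b(X)$ on $U$ with the following properties.
\begin{enumerate}
\item[(a)] Their shortcuts have at most four common edges.
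\item[(b)] The cost of $\omega_i(X)$ is at most $a_i+j(X)$, for $i\in\{r,b\}$.
\item[(c)] Each link is traversed twice by one color, and once or three times by
the other. These roles are exchanged when $X$ is replaced by $\bar X$.
\end{enumerate}
\end{lemma}

\subsection{A Tree and a Cycle Cover}

Let $H$ be the witness, and let $T$ be a cheapest spanning tree that contains all
links. Deleting an ordinary edge from $H$ shows that $c(T)\le L$.

The cycle cover will determine $p$ and $q$, and these will determine $\omega$. So
the cover must be chosen before we know which vertices are consecutive. The next
two lemmas resolve this. Their proofs are in Appendix~\ref{app:proofs}. A
\emph{twin cycle} is a 2-cycle of ordinary edges on two leaves of $T$ that have a
common neighbor of degree at most four. This neighbor is its \emph{parent}.

\begin{lemma}\label{lem:cover}
With one minimum-cost perfect matching computation on $O(|U|^2)$ vertices, we can
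find a set $F$ of vertex-disjoint cycles of length at least two that covers $U$
and has the following properties. It contains all links, each of its edges costs
at most $\lambda$, and $c(F)\le L$. Every cycle of $F$ whose vertex set $S$ has
size at most three is a twin cycle or satisfies $d_T(S)\ge3$.
\end{lemma}

\begin{lemma}\label{lem:break}
Let $W$ be a connected multigraph on at least five vertices with all degrees even.
Let $S_1,S_2,\dots$ be disjoint sets of two or three vertices with $d_W(S_i)\ge4$.
Then we can find in polynomial time a marked Euler tour of $W$ in whose shortcut
no $S_i$ is consecutive.
\end{lemma}

\subsection{The Two Walks}

\begin{proof}[of Lemma~\ref{lem:walks}]
\emph{Coloring the cover.} Take $F$ from Lemma~\ref{lem:cover} and orient its
cycles. A parent is not a leaf and is adjacent to at most three leaves. So it lies
on no twin cycle and is the parent of only one.

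Let each vertex outside the twin cycles \emph{own} its outgoing edge in $F$ and,
if it is a parent, its twin cycle. A vertex owns edges of total cost at most
$3\lambda$. List these vertices cycle by cycle, following the orientation.
Consider the nonempty prefixes of the list that do not end with the last vertex of
a cycle. The first has one vertex, the last misses one vertex, and consecutive
ones differ by at most two vertices. Hence one of them owns a cost within
$3\lambda$ of $c(F)/2$.

Color this prefix and the edges it owns red, and color the rest of the list and
of $F$ blue. Exactly one cycle $Z_0$ gets both colors. It consists of a red path
and a blue path between two vertices $p\ne q$. Let $a_i$ be $c(T)$ plus the cost
of the edges of color $i$ in $F$. Then $a_r+a_b\le3L$ and $|a_r-a_b|\le6\lambda$.

\emph{Correcting parities.} Put $O=\odd(T)\mathbin{\triangle}\{p,q\}$. For
$X\subseteq\LL$, let $M$ be a cheapest perfect matching of ordinary edges on
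$O\mathbin{\triangle}\odd(X)$, and put $j(X)=c(M)$. Then $X+M$ is an $O$-join.

Partition $H$ into two $O$-joins. If $X$ is the set of links in the first, then
$\bar X$ is the set of links in the second. Their ordinary edges form joins for
$O\mathbin{\triangle}\odd(X)$ and $O\mathbin{\triangle}\odd(\bar X)$. So
$j(X)+j(\bar X)\le L$ for this $X$.

\emph{Applying Lemma~\ref{lem:separate}.} Fix any $X$, and let $W$ be $T+X+M$ with
an auxiliary edge $pq$. It is connected and has even degrees. Consider a twin
cycle of $F$ on leaves $u,v$ with parent $z$. Neither leaf is $p$, $q$ or an end
of a link, so both are covered by $M$. If $uv\notin M$, then $d_W(\{u,v\})=4$. If
$uv\in M$, call the twin cycle \emph{closed}. Remove each closed twin cycle from
$F$. In its place, splice a new copy of the triangle $z,u,v,z$ into the cycle of
$z$, just before the outgoing edge of $z$ and in the color of $z$.

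This turns $F$ into closed walks $Z_0,\dots,Z_k$. Those that received a triangle
have at least four vertices. If any other has a vertex set $S$ of size at most
three, then $d_W(S)\ge4$, by Lemma~\ref{lem:cover} and because $d_W(S)$ is even.
Apply Lemma~\ref{lem:break} to these sets, and delete the auxiliary edge from the
Euler tour. This leaves a marked walk $\omega$ from $p$ to $q$ with edges $T+X+M$.
Lemma~\ref{lem:separate} now yields two closed marked walks that satisfy~(a).

\emph{Paying for the triangles.} Consider a closed twin cycle as above. In the
walk of the color of $z$, the only edges at $u$ and $v$ are two copies of the
triangle. Contract them into $z$, and replace the marked occurrences of $u$ and
$v$ by the excursions $z,u,z$ and $z,v,z$. The shortcut does not change.

The edges $zu$ and $zv$ are ordinary, and either can be exchanged for $uv$ in $T$.
By the minimality of $T$, each costs at most $c(uv)$. Hence
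\[
2c(zu)+2c(zv)\le \bigl(c(zu)+c(zv)+c(uv)\bigr)+2c(uv).
\]
The right-hand side is the cost of the triangle in $T+M$ plus the cost of the twin
cycle. This proves~(b).

Finally, a link outside $X$ is traversed twice by its color in $F$ and once by the
other color. A link in $X$ is traversed three times by its color in $F$ and twice
by the other. This proves~(c). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:additive}]
For $n<10$, use exhaustive search and Fact~\ref{fact:pod}. Otherwise try every edge
cost as $\lambda$, with $U=V$ and $\LL=\emptyset$, and keep the best result. For
the correct $\lambda$, the optimal tour is a witness, and
$j(\emptyset)\le\OPT/2$. So Lemma~\ref{lem:walks} gives two tours of cost at most
$2\cdot\OPT+3\lambda$ each, with at most four common edges.

Every vertex has six others within distance $3\lambda$, namely three on each side
along the optimal tour. Remove the common edges by Lemma~\ref{lem:repair},
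changing the two tours alternately. Each tour is changed at most twice, at a cost
of at most $6\lambda$ each time. \qed
\end{proof}

\section{Optimal Loss Ratios for \DTSP{} and \DPATH}\label{sec:exact}

We prove Theorems~\ref{thm:tours} and~\ref{thm:paths} together. In
Section~\ref{sec:chains} we select a bounded number of short pieces of an optimal
solution, which the algorithm will guess and treat as links. In
Section~\ref{sec:expand} we show that one of the two colors saves a constant
fraction of the length of each piece. In Section~\ref{sec:algorithm} these savings
pay for the additive error.

In the \emph{tour case}, let $H^*$ be an optimal tour, and let the \emph{length}
$w(e)$ of an edge be $c(e)$. In the \emph{path case}, let $H^*$ be an optimal
Hamiltonian $(s,t)$-path together with the edge $st$. Here we put $w(st)=\OPT$,
which is at least every edge cost, and $w(e)=c(e)$ for all other edges. Thus
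$w(H^*)=\OPT$ in the tour case and $w(H^*)=2\cdot\OPT$ in the path case. Put
$N=120\cdot1201$ and assume for now that $n\ge N+10$.

\subsection{Chains}\label{sec:chains}

Call the 120 longest edges of $H^*$ \emph{heavy}. In the path case, break ties so
that $st$ comes first. Let $\lambda$ be the length of the last heavy edge. All
edges of $H^*$ that are not heavy have length at most $\lambda$.

\begin{lemma}\label{lem:chains}
There are vertex-disjoint subpaths of $H^*$, called \emph{chains}, that contain
all heavy edges, have at most $N$ edges in total, and satisfy the following. Each
chain $\sigma$ contains a heavy edge, but none among its first ten or last ten
edges. Its first five edges have total length at most $w(\sigma)/24$, and so do
its last five.
\end{lemma}
\begin{proof}
The heavy edges separate $H^*$ into 120 possibly empty gaps. Since $n>N$, some gap
has more than 1200 edges. For each such gap and each of its two ends, let
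$b_1,\dots,b_{120}$ be the lengths of the first 120 groups of five consecutive
edges, counted from that end. Put $B_i=\lambda+b_1+\dots+b_i$.

Some $i\in\{2,\dots,120\}$ satisfies $b_i\le B_{i-1}/24$. Otherwise we would have
$B_{119}\ge(25/24)^{118}\lambda\ge120\lambda$, and then $b_{120}>5\lambda$, which
is impossible. Keep the first $i$ groups at this end. Delete the edges of the gap
that are kept at neither end; there is at least one.

The components that still have edges are the chains. Each gap retains at most
1200 edges, so there are at most $N$ edges in total. A chain that ends with the
$i$-th group contains a heavy edge and the preceding groups. Its length is
therefore at least $B_{i-1}\ge24b_i$. \qed
\end{proof}

Let $U$ be $V$ without the interior vertices of the chains, so that $|U|\ge10$.
Join the two ends of each chain by a link. Together with $\lambda$, this is a
linked instance, and $H^*$ turns into a witness. Let $L$ be the cost of this
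witness, and let $\Lambda$ be the total length of the chains. Then
\begin{equation}\label{eq:total}
L+\Lambda=w(H^*)\qquad\text{and}\qquad \Lambda\ge120\lambda .
\end{equation}

\subsection{Expanding the Links}\label{sec:expand}

\begin{lemma}\label{lem:expand}
The walks $\omega_r(X)$ and $\omega_b(X)$ of Lemma~\ref{lem:walks} can be turned in
polynomial time into closed marked walks on $V$, without links, such that the
following holds.
\begin{enumerate}
\item[(a)] A chain $\sigma$ adds length $2w(\sigma)$ to the walk that traversed its
link twice, and at most $\frac32w(\sigma)$ to the other walk.
\item[(b)] In the path case, $s$ and $t$ are marked at the two ends of one
traversal of the edge $st$, in both walks.
\item[(c)] Apart from $st$ in the path case, the shortcuts have at most four common
edges, and these have both ends in $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
We expand the links one at a time. Write the chain $\sigma$ as
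$u_0,u_1,\dots,u_{m+1}$. If it contains $st$ in the path case, treat this edge as a
single vertex $u_i$. Marking $u_i$ then means marking both ends of one traversal of
$st$, which ensures~(b). In all cases $m\ge19$, and such an index $i$ satisfies
$10\le i\le m-9$.

In the \emph{even} walk, which traverses the link twice, replace both traversals by
$\sigma$. Mark the interior vertices of odd index on one and those of even index on
the other. This adds length $2w(\sigma)$.

If the other walk, the \emph{odd} one, traverses the link once, replace the
traversal by a walk along $\sigma$ that marks the interior vertices in the order
\begin{equation}\label{eq:order}
3,\,4,\,1,\,5,\,2,\ \ 6,\,7,\,\dots,\,m{-}5,\ \
m{-}1,\,m{-}4,\,m,\,m{-}3,\,m{-}2 ,
\end{equation}
read from $u_0$ to $u_{m+1}$.

If it traverses the link three times, two traversals have the same direction.
Deleting these two leaves two walks between $u_0$ and $u_{m+1}$. Join them into one
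closed walk by an excursion along $\sigma$ from $u_0$ to $u_3$ and back, and by one
from $u_{m+1}$ to $u_{m-2}$ and back. Mark $u_3$ and $u_{m-2}$ on the excursions.
Treat the remaining traversal as in~\eqref{eq:order}, without the first and last
entries.

In either case, the odd walk uses each of the first five and last five edges of
$\sigma$ at most seven times, and every other edge of $\sigma$ once. By
Lemma~\ref{lem:chains}, the added length is at most
$w(\sigma)+2\cdot6\cdot w(\sigma)/24=\frac32w(\sigma)$. This proves~(a).

Every new edge of a shortcut is incident to a newly marked vertex. So for~(c) it
suffices to show that no edge at an interior vertex $u_i$ is common, where $st$
still counts as a vertex. Put $P=\{1,2,m-1,m\}$ and $Q=\{3,4,m-3,m-2\}$. If
$i\notin P$, the neighbors of $u_i$ in the even shortcut are $u_{i-2}$ and
$u_{i+2}$. If $i\notin Q$, its neighbors in the odd shortcut are those
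in~\eqref{eq:order}.

As $P\cap Q=\emptyset$, a common edge at $u_i$ must lead to another interior vertex
$u_j$ of $\sigma$. The even shortcut requires that $|i-j|=2$ or $i,j\in P$. The odd
shortcut requires that $i$ and $j$ are consecutive in~\eqref{eq:order} or
$i,j\in Q$. But consecutive entries of~\eqref{eq:order} differ by 1, 3 or 4 and are
never both in $P$, and no two elements of $Q$ differ by~2. So there is no such
edge. \qed
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

If $n<N+10$, find a best pair by exhaustive search. By Fact~\ref{fact:pod} it
satisfies the required bound. Otherwise proceed as follows.
\begin{enumerate}
\item Enumerate all edge costs $\lambda$ and all families of vertex-disjoint paths
with at least 21 edges each and at most $N$ edges in total. In the path case,
require that one of them contains $st$, but not among its first ten or last ten
edges.
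\item For each choice, form the linked instance with these paths as chains. For
each $X\subseteq\LL$, compute the walks of Lemma~\ref{lem:walks}, expand them as in
Lemma~\ref{lem:expand}, and take their shortcuts.
\item For each of the two colors, try to remove the common edges by changing only
the tour of that color. For each such edge, use a cheapest 2-opt move that removes
it and creates no common edge. In the path case, leave $st$ in place throughout,
and delete it from both tours at the end.
\item Discard every attempt in which a step fails, and return the best pair found.
\end{enumerate}

\paragraph{Analysis.}
Since $N$ is a constant, there are polynomially many families, and each has a
bounded number of links. So the running time is polynomial.

Consider the iteration with the value $\lambda$ and the chains of
Section~\ref{sec:chains}. Take $X$ with $j(X)+j(\bar X)\le L$. Let $\Lambda_i(X)$
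be the total length of the chains whose links $\omega_i(X)$ traverses an odd number
of times. By Lemmas~\ref{lem:walks}(b) and~\ref{lem:expand}(a), the expanded walk
of color $i$ has length at most
\begin{equation}\label{eq:length}
a_i+j(X)+2\Lambda-\tfrac12\Lambda_i(X),
\end{equation}
and the same holds with $\bar X$ in place of $X$. Lemma~\ref{lem:walks}(c) gives
$\Lambda_r(X)+\Lambda_b(X)=\Lambda$ and $\Lambda_r(X)=\Lambda_b(\bar X)$. After
exchanging $X$ and $\bar X$ if necessary, we may therefore assume that
\[
\Lambda_r(X)=\Lambda_b(\bar X)\ge\Lambda/2 .
\]
So red saves at least $\Lambda/4$ under $X$, and blue saves as much under $\bar X$.
For the two remaining combinations we have
\[
\bigl(a_b+j(X)\bigr)+\bigl(a_r+j(\bar X)\bigr)\le 3L+L=4L .
\]
One of the two summands is at most $2L$. The cases are symmetric, so suppose that
$a_b+j(X)\le2L$. Then $a_r+j(X)\le2L+6\lambda$. By~\eqref{eq:total}
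and~\eqref{eq:length}, the blue walk for $X$ has length at most
$2L+2\Lambda=2w(H^*)$, and the red walk has length at most
\[
2L+6\lambda+2\Lambda-\Lambda/4\ \le\ 2w(H^*)-24\lambda .
\]

At most four common edges have to be removed, and their ends lie in $U$. For
$u\in U$, the three edges of $H^*$ on each side of $u$ are not heavy. So six other
vertices lie within distance $3\lambda$ of $u$. By Lemma~\ref{lem:repair}, with
$e=st$ in the path case, Step~3 succeeds on the red tour at a total cost of at most
$4\cdot6\lambda=24\lambda$.

In the tour case, we obtain two edge-disjoint tours of cost at most
$2w(H^*)=2\cdot\OPT$ each. This proves Theorem~\ref{thm:tours}.

In the path case, Lemma~\ref{lem:expand}(b) shows that deleting $st$ from a shortcut
corresponds to deleting one traversal of $st$, of length $\OPT$, from its walk. We
obtain two edge-disjoint Hamiltonian $(s,t)$-paths of cost at most
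$2w(H^*)-\OPT=3\cdot\OPT$ each. This proves Theorem~\ref{thm:paths}. \qed

\section{Concluding remarks}

For two edge-disjoint tours or paths in a metric graph, the best loss ratio
achievable in polynomial time equals the Price of Diversity. We made no attempt to
optimize the constant $N$, and it would be useful to reach the exact ratios without
enumeration. Our results also leave open whether the PoD can be attained in
polynomial time for three or more solutions. For a single solution it cannot,
unless $\mathrm{P}=\mathrm{NP}$, since the PoD is then~1. Finally, the factors 2
and 3 are optimal as loss ratios, but smaller approximation ratios with respect to
the best pair may well be possible.

\begin{thebibliography}{99}
\bibitem{AP} Ageev, A.A., Pyatkin, A.V.: A 2-approximation algorithm for the metric
2-peripatetic salesman problem. Diskretn. Anal. Issled. Oper. \textbf{16}(4), 3--20
(2009)
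\bibitem{BLS} de Berg, M., L\'opez Mart\'inez, A., Spieksma, F.: Disjoint tours and
the price of diversity. arXiv:2507.13026 (2025)
\bibitem{Chr} Christofides, N.: Worst-case analysis of a new heuristic for the
travelling salesman problem. Report 388, GSIA, Carnegie Mellon University (1976)
\bibitem{CP} Cornu\'ejols, G., Pulleyblank, W.: A matching problem with side
conditions. Discrete Math. \textbf{29}, 135--159 (1980)
\bibitem{Cro} Croes, G.A.: A method for solving traveling-salesman problems. Oper.
Res. \textbf{6}, 791--812 (1958)
\bibitem{Edm} Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices.
J. Res. Nat. Bur. Standards \textbf{69B}, 125--130 (1965)
\bibitem{EB} Engelhardt, F., B\"using, C.: Diversity of solutions in mathematical
optimisation. arXiv:2612.05578 (2026)
\bibitem{KKO} Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved
approximation algorithm for metric TSP. In: Proc. STOC (2021)
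\bibitem{Kob} Kobayashi, Y.: Weighted triangle-free 2-matching problem with
edge-disjoint forbidden triangles. arXiv:1911.06436 (2019)
\bibitem{Kra} Krarup, J.: The peripatetic salesman and some related unsolved
problems. In: Combinatorial Programming: Methods and Applications. Reidel (1975)
\bibitem{LWCY} Lo, S.-Y., Wang, C.-K., Chen, K.-L., Yang, H.-T.: The optimal sampler
for diverse TSP solutions: characterization, limits, and learning. arXiv:2610.28994
(2026)
\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: The traveling salesman problem
with distances one and two. Math. Oper. Res. \textbf{18}, 1--11 (1993)
\bibitem{Ser} Serdyukov, A.I.: On some extremal walks in graphs (in Russian).
Upravlyaemye Sistemy \textbf{17}, 76--79 (1978)
\bibitem{Tut} Tutte, W.T.: A short proof of the factor theorem for finite graphs.
Canad. J. Math. \textbf{6}, 347--352 (1954)
\bibitem{TF} Weighted triangle-free 2-matchings. Preprint, arXiv:2612.28292 (2026)
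\bibitem{Zen} Zenklusen, R.: A 1.5-approximation for path TSP. In: Proc. SODA (2019)
\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:additive}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}

Leaves, degrees and adjacency refer to $T$ throughout this proof. Call a set $S$ of
three vertices \emph{tight} if $d_T(S)\le2$. At least one edge leaves each component
of $T[S]$, so a tight triple has one of two types.
\begin{enumerate}
\item It induces a path $u,v,u'$. Its \emph{center} is $v$ and its \emph{chord} is
the pair $uu'$. The center has degree between two and four.
\item It consists of a leaf $a$, the neighbor $b$ of $a$, which has degree two, and
a leaf $\ell$ not adjacent to $b$. Its \emph{center} is $a$ and its \emph{chord} is
$\ell b$.
\end{enumerate}
The other two pairs in a tight triple are its \emph{sides}. No side is a chord of
any tight triple. Indeed, no edge of $T$ is a chord, and the side $\ell a$ in type~2
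joins two leaves without a common neighbor. In particular, no link is a chord. A
chord has at most one center of each type.

We build a multigraph $\Gamma$ in which each end of each edge carries a label. Start
with the links and the ordinary edges of cost at most $\lambda$ that are not parallel
to a link.
\begin{itemize}
\item An edge $uv$ that is not a chord gets the label $v$ at $u$ and the label $u$ at
$v$.
\item A chord $uu'$ with centers $v$ and $v'$ is replaced by two copies. One has the
label $v$ at $u$ and $v'$ at $u'$. The other has $v'$ at $u$ and $v$ at $u'$. If the
chord has only one center $v$, then $v'$ is a new symbol used for this chord alone.
\end{itemize}
A spanning 2-regular subgraph of $\Gamma$ is \emph{proper} if it contains all links
and the two labels at each vertex are different. Let $F$ be a cheapest proper
subgraph.

\paragraph{Short cycles.}
A triangle on a tight triple with center $v$ uses both sides and a copy of the chord.
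That copy has the label $v$ at one of its ends, and the side at that end has the same
label there. So $F$ contains no such triangle.

A 2-cycle of $F$ consists of the two copies of a chord $uu'$. Since $uu'\notin T$, we
have $d_T(\{u,u'\})\ge3$ unless both ends are leaves. In that case the chord has
type~1, and the cycle is a twin cycle.

\paragraph{Existence and cost.}
We show that the witness $H$ becomes proper for a suitable choice of copies. This
gives $c(F)\le L$.

For a vertex $v$, let $E_v$ consist of the edges of $H$ that are non-chords incident
to $v$ or chords with center $v$. At most three of them are chords: those of type~1
form a forest on the at most four neighbors of $v$, and those of type~2 share a
vertex. Thus $|E_v|\le5<|U|$, and $E_v$ is a union of vertex-disjoint paths. Orient
the path that contains $v$, if there is one, away from $v$. Orient every other path
of $E_v$ from one end to the other.

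We want each edge of $E_v$ to carry the label $v$ at its head. Then no vertex sees
the label $v$ twice. For non-chords this holds automatically, and for a chord with one
center we choose the appropriate copy. A chord with two centers has an appropriate
copy if its two orientations are opposite. It remains to arrange this.

Let $\ell b\in H$ have the center $z$ of type~1 and the center $a$ of type~2. Then $z$
is adjacent to $\ell$ and $b$, and it has degree at most three. As $|U|\ge10$, the
components of $T-z$ are $\{\ell\}$, $\{a,b\}$ and one with at least six vertices. It
follows that $\ell b$ is the only chord with two centers that has $z$ or $a$ as a
center. So we may treat the pair $E_z,E_a$ independently of all other such pairs.

If the path of $E_z$ through $\ell b$ avoids $z$, or the path of $E_a$ through
$\ell b$ avoids $a$, we are free to reverse that path. Otherwise, suppose that both
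orientations give $\ell b$ the same tail $x$. Since $x\notin\{z,a\}$, the other edge
of $H$ at $x$ lies in both $E_z$ and $E_a$. It cannot be incident to both $z$ and $a$,
so it is a second chord with both centers. This is a contradiction.

\paragraph{Computation.}
We use a variant of Tutte's reduction~\cite{Tut}. For each edge of $\Gamma$, create
one node per end, and join the two nodes by an edge of the same cost. All further
edges have cost zero.

At each vertex $u$, group the ends by their labels. For a group of $k$ ends, add $k-1$
filler nodes and one group node, all adjacent to these $k$ ends. Add two more nodes for
$u$, adjacent to all group nodes at $u$. Finally, at the two ends of each link, delete
all edges except the one that joins them.

In a perfect matching, the fillers leave exactly one end in each group. This end is
matched along its edge of $\Gamma$ precisely when the group node is matched to one of
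the two nodes of $u$. So every perfect matching selects a proper subgraph of the same
cost, and every proper subgraph arises in this way. The graph has $O(|U|^2)$ nodes, and
a cheapest perfect matching can be found in polynomial time~\cite{Edm}. \qed

\subsection{Proof of Lemma~\ref{lem:break}}

Start with any marked Euler tour, and suppose that $S=S_i$ is consecutive in its
shortcut. We change the marked Euler tour so that $S$ is no longer consecutive and
every new edge of the shortcut has an end in $S$. Then no other $S_j$ becomes
consecutive, so one such change per set suffices.

Let $g$ and $h$ be the vertices just before and just after $S$ in the shortcut. They are
distinct. Let $P$ be the part of the Euler tour from the marked occurrence of $g$ to
that of $h$. If some vertex of $S$ occurs outside $P$, move its mark there. Now $g$ and
$h$ separate it from the rest of $S$, and we are done.

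Otherwise all occurrences of vertices of $S$ lie in $P$. Since $d_W(S)\ge4$, some vertex
$z\notin S$ has an unmarked occurrence $o$ in $P$ with vertices of $S$ on both sides. As
$|S|\ge2$, we can choose the marks of $S$ so that a nonempty part $S'$ precedes $o$ and a
nonempty part $S''$ follows it. After reversing the whole tour if necessary, we may
assume that $z\ne g$. The shortcut then has the cyclic form
\[
g,\ S',\ S'',\ C,\ z,\ D
\]
for possibly empty sequences $C$ and $D$. Reverse the closed subwalk that runs from $o$
to the marked occurrence of $z$, and mark $z$ at the start of this subwalk. The shortcut
becomes
\[
g,\ S',\ z,\ C^{\mathrm{rev}},\ (S'')^{\mathrm{rev}},\ D .
\]
Here $g$ and $z$ separate $S'$ from $S''$, and every new edge has an end in $S$. \qed

\end{document}
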